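# Exact likelihoods for discretely-observed birth-and-death processes in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birth-and-death processes are a standard description of populations that are counted at intervals. Their likelihood is built from transition probabilities that can be exponentially small in the population size, so it is reliable only if these have small relative error. For general rates, the methods known to guarantee this need time at least quadratic in the number $n$ of states. We show that, for arbitrary positive rates and an arbitrary initial distribution, every entry of the later distribution of the population size can be computed with relative error $2^{-L}$ in a total of $nL^{O(1)}$ bit operations. Here $L$ also bounds $\log n$ and the logarithms of the rates. The dependence on $n$ is optimal up to logarithmic factors, even for a single probability. We deduce that the log-likelihood of exact or noisy census data can be evaluated to any prescribed accuracy in nearly linear time per observation.

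## 1 Introduction

Birth-and-death processes are used throughout ecology, epidemiology and genetics, usually with rates that depend on the population size. Data typically consist of counts at a few time points, often made with error. The likelihood is then easy to write down but hard to evaluate. At parameter values that fit poorly, which any optimiser or sampler will visit, an observed transition may have a probability that is exponentially small in the population size. A small absolute error in such a probability says nothing about its logarithm.

For linear rates, Davison, Hautphenne and Kraus [5] replace the probability mass function by a saddlepoint approximation. Each probability then has constant cost, but the error cannot be reduced at will; Goodman [6] studies its effect on the estimators. Pessia and Tang [14] evaluate the exact probabilities of the linear process by a recurrence. Both approaches rely on explicit formulae. For general rates, Crawford and Suchard [4] invert a continued-fraction Laplace transform and bound the absolute error. Hautphenne and Patch [9] compare this with other methods in use. Uniformization, discussed by Sherlock [17], avoids cancellation, but it needs order $n$ matrix–vector products merely to give all $n$ states positive probability, and more if the rates are large. Xue and Ye [20] and Shao *et al.* [16] obtain entrywise relative accuracy through dense matrix computations. To our knowledge, no subquadratic algorithm with a relative error guarantee was known for general rates, even for one transition probability.

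Section 2 states our main result: the entire distribution can be computed to any relative accuracy at polylogarithmic cost per entry. Up to logarithmic factors this is the cost of tabulating the saddlepoint approximation of [5], but the rates and the initial distribution are arbitrary, and the accuracy is chosen by the user.

The proof has three parts. In Section 3 we show that, once their leading exponential is removed, the transition functions of a block of $j$ consecutive states are determined to relative accuracy by about $j$ values, however large the rates. In Section 4 we convolve such functions in nearly linear time without losing this accuracy. The tool is exponential tilting, as in saddlepoint methods, but it serves here as an exact rescaling. Section 5 assembles the blocks recursively.

Several ingredients have precedents. The log-convexity and log-concavity properties that we use go back to Karlin and McGregor [10] and Keilson [12]. Tilting before a fast convolution appears in Keich [11] and van der Hoeven [19]. Our Lemma 3 combines this with the partition of Hairer *et al.* [8], monotone row maxima [1], and a subdivision similar to that of Bringmann and Cassis [3]. The upward and downward passes through a tree follow the pattern of the fast multipole method [7].

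Section 6 gives the consequences for inference. The results concern complexity: the power of $L$ is large, we have not tried to reduce it, and we report no implementation. The longer proofs are collected in Appendix A.

## 2 Discretely observed birth-and-death processes

A birth-and-death process (BDP) $Z(t)$ on $\{0,\ldots,n\}$, with $n\ge2$, moves from $k$ to $k+1$ at rate $\lambda_k$ and to $k-1$ at rate $\mu_k$, where $\mu_0=0$. If $\lambda_n>0$, a birth in state $n$ kills the process; this is how an unbounded population is truncated. The generator $Q$ is tridiagonal, and
$$
p_k(t;a):=\mathsf P\{Z(t)=k\mid Z(0)=a\}=e^{tQ}(a,k).
$$
If $M$ independent trajectories yield counts $k_{i,0},\ldots,k_{i,N}$, separated by times $\tau_{i,1},\ldots,\tau_{i,N}$, then the log-likelihood is
$$
\ell=\sum_{i=1}^M\sum_{j=1}^N\log p_{k_{i,j}}(\tau_{i,j};k_{i,j-1}).\tag{2.1}
$$

One integer $L$ will measure both the accuracy and the size of the input. We assume that $n<2^L$ and
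$$
2^{-L}\le t\lambda_{k-1},\ t\mu_k\le2^L\quad(1\le k\le n),\qquad t\lambda_n\le 2^L,\tag{2.2}
$$
except that either of the states $0$ and $n$ may instead be absorbing. No smoothness in $k$ is required. The interior rates must be positive, so pure birth and pure death processes are not covered.

Inputs are floating-point numbers with $O(L)$ bits in the mantissa and in the exponent. Costs are counted in bit operations on a random-access machine, and implied constants are absolute unless stated otherwise.

**Theorem 1.** *There is a deterministic algorithm that, given a BDP and a time $t$ satisfying (2.2), and a nonnegative vector $v$, computes every entry of $v^\top e^{tQ}$ and of $e^{tQ}v$ with relative error at most $2^{-L}$, using $nL^{O(1)}$ bit operations.*

The bound includes all rounding errors. If the products $t\lambda_k$ and $t\mu_k$ lie between two fixed powers of $n$, relative error $\delta$ costs $n\log^{O(1)}(n/\delta)$ operations.

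The factor $n$ is needed even for one entry. Let all the products in (2.2) equal $1/4$. Doubling any one of $\lambda_0,\ldots,\lambda_{n-1}$ multiplies the density of every path from $0$ to $n$ by at least $2e^{-1/4}>3/2$. An algorithm that finds $p_n(t;0)$ within 20% must therefore read all these rates.

## 3 Embedded block approach

A diagonal rescaling, described in Section 5, reduces the problem to computing $e^Ax$, where $A$ is a symmetric tridiagonal matrix of order $n\le2^L$ with
$$
0\le A(k,k)\le2^L,\qquad 2^{-L}\le A(k,k+1)\le2^L.\tag{3.1}
$$
We may suppose that $L$ exceeds a large absolute constant, and we set
$$
R=2^{L+2},\qquad\varepsilon=2^{-4L},\qquad q=L^4,\qquad\eta=2^{-q}.
$$
The symbol $\Gamma$ denotes a factor of size $2^{O(L)}$, which may change between occurrences. We write $(f*g)(\tau)=\int_0^\tau f(\sigma)g(\tau-\sigma)\,d\sigma$.

A *block* is an interval $J$ of states. Let $A_J$ be the corresponding principal submatrix, $r_J\le R$ its largest eigenvalue, and $P^J_\tau=\exp(\tau A_J)$, extended by zeros outside $J$. As $A\ge0$, the entries of $P^J_\tau$ are nonnegative, and nondecreasing in both $\tau$ and $J$.

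Fix $c\in J$. For $k\in J\setminus\{c\}$, let $k^*$ be the neighbour of $c$ on the same side as $k$, and put
$$
b_k=A(c,k^*),\qquad u_k(\tau)=b_kP_\tau^{J\setminus\{c\}}(k^*,k).
$$
Variation of constants in the forward equation gives the decomposition at the last visit to $c$,
$$
P^J(a,k)=P^{J\setminus\{c\}}(a,k)+P^J(a,c)*u_k,\qquad a\in J,\ k\ne c.\tag{3.2}
$$
In particular, $P^J(c,k)=P^J(c,c)*u_k$.

**Lemma 1.** *Let $a,k\in J$ and $d=|a-k|$.*

*(i) There is a positive measure $\nu$ with compact support in $(-\infty,r_J]$ such that $P^J_\tau(a,k)=\tau^d\int e^{x\tau}\nu(dx)$.*

*(ii) The function $\tau\mapsto P^J_\tau(a,k)$ is log-convex if $a=k$, and log-concave if $a$ and $k$ are the two ends of $J$.*

*(iii) For $0<\tau\le2$,*
$$
-5|J|L\le\tau\Big\{\frac{\partial}{\partial\tau}\log P^J_\tau(a,k)-r_J\Big\}\le d.\tag{3.3}
$$

The rates enter the bounds in (3.3) only through their logarithms. This is what allows small blocks to have short descriptions.

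Choose $\rho=\rho_J$ with $|\rho-r_J|\le1$, and let $D$ be the least power of two that is at least $8|J|L$. The *mesh* of $J$ divides each of the $4L+1$ *ranges*
$$
[0,\varepsilon],\ [\varepsilon,2\varepsilon],\ [2\varepsilon,4\varepsilon],\ \ldots,\ [1/2,1]
$$
into $D$ equal *cells*. A cell containing $\tau$ has length at most $(\tau+\varepsilon)/D$.

Each cell carries $q$ *nodes*, namely its Chebyshev points, rounded to $L$ binary places relative to the cell. The Lebesgue constant of the Chebyshev points is $O(\log q)$ [18], and by Markov's inequality for polynomials the rounding at most doubles it. Hence the Lagrange basis polynomials satisfy $\sum_p|l_p|\le q$ on the cell. There are $|J|L^{O(1)}$ nodes in all. A *mesh function* is a polynomial of degree less than $q$ on each cell, and $\mathcal If$ denotes the mesh function that agrees with $f$ at the nodes.

Call a positive function $F$ *slow* if $|(\log F)'(\tau)|\le D/(\tau+\varepsilon)$. A slow function varies by a factor of at most $e$ on any cell. Errors will be measured against
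$$
F^s_{ak}(\tau)=e^{-\rho\tau}P^J_{\tau+s}(a,k),\qquad0\le s\le2^{-2L}.
$$
The small shift $s$ removes the zero of order $d$ at the origin.

**Lemma 2.** *The following hold on $[0,1]$.*

*(i) If $s\ge\varepsilon$, then $F^s_{ak}$ is slow.*

*(ii) If $s\ge\varepsilon$, $I\subseteq J$ is a block containing $a$ and $k$, and $f(\tau)=e^{-\rho\tau}P^I_\tau(a,k)$, then $0\le f\le F^s_{ak}$ and $|\mathcal If-f|\le\Gamma\eta F^s_{ak}$.*

*(iii) If $c,c'\in J$ are neighbours, then $A(c,c')\,F^s_{ac}*F^{s'}_{c'k}\le\Gamma F^{s+s'}_{ak}$.*

## 4 Exponentially tilted convolution

Absolute values and inequalities for vectors and matrices are taken entrywise. We say that an algorithm *applies the matrix $B$ with error $E$* if, for every input vector $x$ of arbitrary signs, it returns $y$ with
$$
|y-Bx|\le E|x|,
$$
and if it can do the same for $B^\top$ with error $E^\top$. If $B_1$ and $B_2$ are applied with errors $E_1$ and $E_2$, then composing the algorithms applies $B_1B_2$ with error
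$$
E_1|B_2|+|B_1|E_2+E_1E_2.\tag{4.1}
$$
Errors add when matrices are added, and an algorithm that applies $B$ with error $E$ applies $B'$ with error $E+|B-B'|$. These rules respect transposition.

We work with floating-point numbers of $L^{O(1)}$ bits and unit roundoff at most $2^{-20q}$. Arithmetic and elementary functions cost $L^{O(1)}$ [2]. All sums have $2^{O(L)}$ terms, so rounding changes a sum by less than $\eta$ times the sum of the moduli of its terms. Thus a known sparse matrix $B$ is applied with error $\eta|B|$, at cost $L^{O(1)}$ per nonzero entry. Such errors are absorbed in the bounds below.

**Lemma 3.** *Let $m\le2^{O(L)}$. Suppose that we are given numbers $x_0,\ldots,x_m$ and a concave or convex sequence $\phi_0,\ldots,\phi_m$ of rationals with $L^{O(1)}$ bits, such that $|x_i|\le2^{\phi_i}$. Then the Toeplitz matrix $(x_{k-j})$ of order $O(m)$ can be applied with error $(\eta2^{\phi_{k-j}})$ at cost $mL^{O(1)}$. Both matrices are taken to be zero unless $0\le k-j\le m$.*

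Nothing is assumed about the input vector, whose entries may vary irregularly over many orders of magnitude.

We now transfer this to the mesh of a block. Let $T_0$ be the right end of a range. A family of functions $f_a$ is *tabulated on $[0,T_0]$ to accuracy $\theta$, with envelopes $F_a$,* if

- each $F_a$ is slow, $|f_a|\le F_a$ and $|\mathcal If_a-f_a|\le\theta F_a$; and
- the matrix $(f_a(\tau))$, with rows indexed by the nodes in $[0,T_0]$ and columns by $a$, can be applied with error $(\theta F_a(\tau))$.

We always have $\eta\le\theta\le1$. Interpolation is a sparse matrix with absolute row sums at most $q$, and it uses only nodes in the same cell. So for any list of $m$ times in $[0,T_0]$, the matrix $(f_a(\tau))$ can then be applied with error $(\Gamma\theta F_a(\tau))$, at additional cost $mL^{O(1)}$.

**Lemma 4.** *Let $(f_a)$ be tabulated on $[0,T_0]$ to accuracy $\theta$, with envelopes $F_a$. Let $F$ be slow, let $|g|\le F$, and let $K$ be a known mesh function with $|K-g|\le\theta F$ on $[0,T_0]$. Suppose that either*

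*(a) $|K|\le X$ at the nodes, for some log-concave function $X\le F$; or*

*(b) $F$ is log-convex and $F/4\le K\le F$ at the nodes.*

*Then the matrix $((g*f_a)(\tau))$, with rows indexed by the nodes in $[0,T_0]$, can be applied with error $(\Gamma\theta\,(F*F_a)(\tau))$. This takes one application of the table of $(f_a)$ and $DL^{O(1)}$ further operations.*

## 5 Recursive evaluation

Start from the block of all states. From each block $J$ with $|J|\ge3$, remove a middle state $c$, leaving two child blocks. Blocks with one or two states are leaves, and have height zero. The resulting tree has height at most $L$.

By (3.2), a child interacts with the rest of its parent only through its two ends. The kernels needed to join the children are $P^J(c,c)$, which is log-convex, and $u_w$ for the ends $w$ of $J$, which are log-concave. These are the two cases of Lemma 4.

**Lemma 5.** *After preprocessing of total cost $nL^{O(1)}$, the following holds for every block $J$ of height $h$ in the tree, and every list of $m$ times in $[0,1]$. The matrix $(P^J_\tau(a,w))$, with columns $a\in J$ and rows indexed by the listed times $\tau$ and the ends $w$ of $J$, can be applied with error*
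$$
\big(\eta_hP^J_{\tau+2^h\varepsilon}(a,w)\big),\qquad\eta_h=2^{C(h+1)L^2}\eta,
$$
*at cost $(|J|+m)L^{O(1)}$. Here $C$ is an absolute constant.*

Every path lies in a smallest block of the tree and, unless this is a leaf, visits its middle state. Summing over blocks gives the next theorem.

**Theorem 2.** *If $A$ satisfies (3.1), then $e^A$ can be applied with error $2^{-L}e^A$ in $nL^{O(1)}$ bit operations.*

*Proof of Theorem 1.* Let $S$ be the interval of non-absorbing states. Define $\pi>0$ on $S$ by $\pi_{k+1}/\pi_k=\lambda_k/\mu_{k+1}$, and put $\Pi=\operatorname{diag}(\pi)$. The matrix
$$
A=\Pi^{1/2}(tQ_S)\Pi^{-1/2}+2^{L+1}I
$$
is symmetric and nonnegative, with off-diagonal entries $t(\lambda_k\mu_{k+1})^{1/2}$, and
$$
e^{tQ_S}=\exp(-2^{L+1})\,\Pi^{-1/2}e^A\Pi^{1/2}.
$$
If the entries of $A$ are rounded with relative error $\delta\le1/2$, the exponential of the result lies between $e^{(1-\delta)A}$ and $e^{(1+\delta)A}$. By (3.3), the logarithms of its entries change by at most $2^{O(L)}\delta$, so rounding to $O(L)$ bits is harmless. Positive diagonal factors preserve relative errors. Theorem 2, with $3L$ in place of $L$, therefore deals with $e^{tQ_S}$.

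The rows of $e^{tQ}$ for absorbing states are unit vectors, so only their columns remain. If $0$ is absorbing, replace $\lambda_0$ by $2^{-2L}/t$. By the strong Markov property at the first visit to $0$, this multiplies each $p_0(t;a)$ by a factor between $\exp(-2^{-2L})$ and $1$. State $0$ is no longer absorbing, and its column is found by applying the first part to a unit vector. An absorbing state $n$ is treated in the same way. $\square$

## 6 Applications

### 6.1 Imperfect counts

Suppose that the observations are conditionally independent given the population sizes, as when individuals are detected at random. Let $\Lambda_{i,j}$ be the diagonal matrix whose $k$th entry is the probability or density of observation $(i,j)$ when the current size is $k$. With initial distribution $v$, the log-likelihood is
$$
\ell=\sum_{i=1}^M\log\big(v^\top\Lambda_{i,0}\,e^{\tau_{i,1}Q}\Lambda_{i,1}\cdots e^{\tau_{i,N}Q}\Lambda_{i,N}\mathbf 1\big).\tag{6.1}
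$$

**Theorem 3.** *Suppose that (2.2) holds for each $t=\tau_{i,j}$, and that $MN\le2^L$. Then (2.1) and (6.1) can be computed with absolute error at most $2^{-L}$, or found to equal $-\infty$, in $MNnL^{O(1)}$ bit operations. If the likelihood is positive, all the conditional probabilities of the population sizes at the observation times, given the data, can be computed with relative error $2^{-L}$ at the same cost.*

*Proof.* Form the products in (6.1) from the left and from the right, using Theorem 1 with $4L$ in place of $L$. Nonzero transition probabilities are at least $\exp(-2^{O(L)})$, as is seen from the direct path, so all exponents have $O(L)$ bits. A nonnegative matrix does not increase the largest relative error of a nonnegative vector. Hence every partial product has entrywise relative error $O(N2^{-4L})$, and its zero entries are exact. The error in $\ell$ is $O(MN2^{-4L})$. Each conditional probability is a product of entries of a left and a right partial product, divided by the likelihood of the trajectory. For (2.1), apply Theorem 1 to unit vectors. $\square$

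The same proof allows $Q$ to change between observation intervals.

### 6.2 Unbounded populations

For exact counts from a process on all the nonnegative integers, truncation can also be controlled in relative terms.

**Lemma 6.** *Let $C\ge1$. Suppose that $\lambda_k\le Ck$ for all $k$, and that $t$, $\lambda_k/k$ and $\mu_k/k$ lie in $[1/C,C]$ for $1\le k\le k_{\max}$. There is a constant $C'$, depending only on $C$, such that truncation at any $n\ge C'(k_{\max}+L)$ changes each $p_k(t;a)$ with $a,k\le k_{\max}$ by a relative amount of at most $2^{-L}$.*

*Proof.* The case $a=0$ is trivial. Otherwise, $Z$ is dominated by a Yule process with rate $C$. Its size at time $t$ is a sum of $a$ independent geometric variables with success probability $\gamma=e^{-Ct}$, each with generating function equal to $2$ at $(1-\gamma/2)^{-1}$. So the probability of exceeding $n$ by time $t$ is at most $2^ae^{-n\gamma/2}$.

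The $d=|a-k|$ jump rates along the direct path from $a$ to $k$ have product at least $C^{-d}d!$. Thus $p_k(t;a)\ge(t/C)^d\exp(-2Ctk_{\max})$. Comparing the two bounds gives the result. $\square$

Consequently, if the per capita rates and the inter-observation times lie in a fixed compact subset of $(0,\infty)$, then (2.1) can be evaluated within $\delta$ at cost $MNk_{\max}\log^{O(1)}(MNk_{\max}/\delta)$, where $k_{\max}$ is the largest count.

### 6.3 Parameter estimation

Suppose that the rates depend on a parameter and that the conditions of Theorem 3 hold throughout the parameter space. The computed log-likelihood is then uniformly within $\delta=2^{-L}$ of the true one. It follows that

- any maximiser of the computed function has true log-likelihood within $2\delta$ of the supremum;
- likelihood ratio statistics are in error by at most $4\delta$; and
- for any prior, the computed posterior density is within a factor $e^{2\delta}$ of the true one.

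These bounds need neither large counts nor a well-fitting model. Taking $\delta$ to be any negative power of the sample size costs only a polylogarithmic factor.

## APPENDIX A: Proofs of theorems

*Proof of Lemma 1.* By the spectral theorem, a diagonal entry $P^I_\tau(i,i)$ with $I\subseteq J$ is a nonnegative combination of exponentials $e^{x\tau}$ with $x\le r_J$. In particular it is log-convex.

Let $a<k$. Apply (3.2) with $c=k$, then with $c=k-1$ in the block to the left of $k$, and so on. This expresses $P^J(a,k)$ as a positive multiple of a convolution of $d+1$ such diagonal entries. The convolution of $e^{x_0\tau},\ldots,e^{x_d\tau}$ equals $\tau^d\int\exp(\tau\sum_i\alpha_ix_i)\,d\alpha$, where the integral is over the unit simplex. This proves (i).

If $a$ and $k$ are the ends of $J$, Cramer's rule shows that the Laplace transform of $P^J(a,k)$ is a positive constant divided by $\det(zI-A_J)$. So $P^J(a,k)$ is a multiple of a convolution of functions $e^{x\tau}\mathbf 1_{\{\tau\ge0\}}$ with $x$ real. Convolution preserves log-concavity [15], which completes (ii).

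For (iii), write $r=r_J$ and $m(\tau)=\tau^{-d}e^{-r\tau}P^J_\tau(a,k)$. By (i), $\log m$ is convex and nonincreasing on $[0,\infty)$, so
$$
0\le-\tau(\log m)'(\tau)\le\log\{m(0)/m(\tau)\}.\tag{A.1}
$$
Let $\psi\ge0$ be the unit eigenvector of $A_J$ for $r$. Since $r\psi_i\ge A(i,i\pm1)\psi_{i\pm1}$, and some entry of $\psi$ is at least $|J|^{-1/2}$,
$$
\psi_k^2\ge|J|^{-1}(2^LR)^{-2(|J|-1)}.
$$
Put $\sigma=\tau/R$. The first nonzero term of the exponential series gives $P^J_\sigma(a,k)\ge m(0)\sigma^d$, and therefore
$$
P^J_\tau(a,k)\ge P^J_\sigma(a,k)P^J_{\tau-\sigma}(k,k)\ge m(0)\sigma^d\psi_k^2e^{r(\tau-\sigma)}.
$$
As $r\sigma\le2$, we obtain $\log\{m(0)/m(\tau)\}\le2+d\log R-\log\psi_k^2\le5|J|L$. The middle expression in (3.3) is $d+\tau(\log m)'(\tau)$, so (A.1) finishes the proof. $\square$

*Proof of Lemma 2.* By (3.3), for $0\le\tau\le3/2$,
$$
|(\log F^s_{ak})'(\tau)|\le1+\frac{5|J|L}{\tau+s}\le\frac D{\tau+\varepsilon},
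$$
which proves (i).

The bound $f\le F^s_{ak}$ follows from monotonicity. Consider a cell $[\tau_0,\tau_0+\delta]$ and a complex number $z$ with $|z-\tau_0|\le2\delta$. We claim that $|f(z)|=O\{F^s_{ak}(\tau_0)\}$.

If $\tau_0<\varepsilon$, then $|z|\le\tau_0+s$ and $|\rho|\delta\le1$. The claim follows because $|P^I_z(a,k)|\le P^J_{|z|}(a,k)$.

If $\tau_0\ge\varepsilon$, then $\delta\le\tau_0/D$. Lemma 1(i), applied to $I$, gives
$$
|f(z)|\le\Big(\frac{|z|}{\operatorname{Re}z}\Big)^df(\operatorname{Re}z)\le\Big(\frac{D+2}{D-2}\Big)^DF^s_{ak}(\operatorname{Re}z),
$$
and the claim follows from slowness.

By Cauchy's estimates, the Taylor polynomial of $f$ at $\tau_0$ of degree $q-1$ has error $O\{2^{-q}F^s_{ak}(\tau_0)\}$ on the cell. The interpolation error is at most $1+q$ times larger. This proves (ii).

For (iii), put $\tau'=\tau+s+s'$. For $0\le\sigma\le\tau$,
$$
P^J_{\sigma+s}(a,c)\,A(c,c')\,P^J_{\tau-\sigma+s'}(c',k)\le(A_JP^J_{\tau'})(a,k)\le(R+n/\tau')P^J_{\tau'}(a,k),
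$$
where the last step is (3.3). Integrating over $\sigma$ and multiplying by $e^{-\rho\tau}$ gives (iii) with $\Gamma=R+n$. $\square$

*Proof of Lemma 3.* The transpose is a Toeplitz matrix of the same kind, so we treat only one direction. Starting from a square whose side is a power of two, repeatedly divide into four those squares that meet both the band $0\le k-j\le m$ and its complement. There are $O(m/s)$ such squares of side $s$. This partitions the band into squares whose sides sum to $O(m\log m)$. It suffices to treat one of these, of side $s_0$, on whose columns the input $y$ is not identically zero.

Put $\Phi(k,j)=\phi_{k-j}+\lceil\log_2|y_j|\rceil$, with value $-\infty$ if $y_j=0$. For a rectangle $[k,k']\times[j,j']$, let
$$
\Delta=|\phi_{k-j}+\phi_{k'-j'}-\phi_{k-j'}-\phi_{k'-j}|.
$$
The expression inside the modulus is additive over rectangles. It is nonnegative if $\phi$ is concave and nonpositive if $\phi$ is convex. Hence $\Delta$ increases with the rectangle. For the same reason, the position of the leftmost maximum in a row of $\Phi$ is monotone in $k$. By scanning the middle row and recursing, we find all the row maxima of any subsquare of side $s$ in $O(s\log2s)$ evaluations.

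Call $(k,j)$ *active* if $\Phi(k,j)$ is within $2q$ of the maximum of row $k$ in the square of side $s_0$. We process subsquares recursively, as follows.

1. If the subsquare has no active entry, discard it. Its row maxima decide whether this is so.
2. Otherwise, if it has $\Delta\le4q$, evaluate its contribution as described below. This always applies to a square of side one.
3. Otherwise, divide it into four.

The discarded entries of row $k$ contribute at most $2s_02^{-2q}\max_j2^{\phi_{k-j}}|y_j|$.

In step 2, let $\alpha+\beta i$ be the chord of $\phi$ over the values $i=k-j$ in the subsquare. Then $\Delta$ is twice the distance from $\phi$ to the chord at the midpoint. By concavity or convexity, $|\phi_i-\alpha-\beta i|\le\Delta\le4q$ throughout. With $Y=\max_j2^{-\beta j}|y_j|$, taken over the columns of the subsquare, write
$$
\sum_jx_{k-j}y_j=2^{\alpha+\beta k}Y\sum_j\big\{2^{-\alpha-\beta(k-j)}x_{k-j}\big\}\big\{2^{-\beta j}y_j/Y\big\}.
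$$
The two tilted sequences are bounded by $2^{4q}$ and $1$. Round them to multiples of $2^{-10q}$ and convolve them exactly. This costs $sL^{O(1)}$, since integer sequences of length $s$ with $B$-bit entries can be convolved in $sB\log^{O(1)}(sB)$ bit operations [2]. The error in row $k$ is
$$
O\big(s2^{-6q}\,2^{\alpha+\beta k}Y\big)=O\big(s2^{-2q}\max_j2^{\phi_{k-j}}|y_j|\big).
$$
All the errors together are less than $\eta\sum_j2^{\phi_{k-j}}|y_j|$.

It remains to count the squares divided in step 3. Let $\phi$ be concave, and suppose that three of them, of the same side $s$, lie on a line along which $k$ increases and $j$ decreases. The outer two contain active entries $(k,j')$ and $(k',j)$, with $k<k'$ and $j<j'$. The rectangle $[k,k']\times[j,j']$ contains the middle square, and it has
$$
\Delta=\{\Phi(k,j)-\Phi(k,j')\}+\{\Phi(k',j')-\Phi(k',j)\}\le4q.
$$
So the middle square would not have been divided. Thus each antidiagonal of squares contains at most two divided squares. If $\phi$ is convex, the same argument applies to diagonals. In both cases $O(s_0/s)$ squares of side $s$ are processed, and the total cost is $s_0L^{O(1)}$. $\square$

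*Proof of Lemma 4.* All functions are set to zero on the negative half-line. In case (a), define on $[0,T_0]$
$$
\bar K(\tau)=\sup\{X(\sigma):0\le\sigma\le T_0,\ |\sigma-\tau|\le(\tau+\varepsilon)/D\}.
$$
This is log-concave, because the constraints describe a convex set of pairs $(\sigma,\tau)$. In case (b), put $\bar K=eF$. In both cases $|K|\le q\bar K$ and $\bar K\le e^2F$.

Let $\mathcal C$ be the matrix that takes the nodal values of a mesh function $f$ to those of $K*f$. For nodes $\tau$ and $\sigma$, put
$$
\Omega(\tau,\sigma)=\int_{\text{cell of }\sigma}F(\tau-u)\,du.
$$
Then $|\mathcal C|\le\Gamma\Omega$. We claim that $\mathcal C$ can be applied with error $\Gamma\eta\Omega$ at cost $DL^{O(1)}$.

The lemma follows from this claim. Since $F_a$ is slow, $\sum_\sigma\Omega(\tau,\sigma)F_a(\sigma)\le eq\,(F*F_a)(\tau)$. By (4.1), the matrix $((K*\mathcal If_a)(\tau))$ is then applied with error $(\Gamma\theta(F*F_a)(\tau))$. Finally, $|K*\mathcal If_a-g*f_a|\le3\theta\,F*F_a$.

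To prove the claim we use the following identity. Let $\varphi$ be a polynomial of degree less than $q$ on each interval $[j\delta,(j+1)\delta]$. Let $\varphi_{j,p}$ be its values at the points $j\delta+\zeta_p$, where $\zeta_p$ and $l_p$ are the nodes and the Lagrange basis of $[0,\delta]$. For any function $\chi$ and $0\le\xi<\delta$,
$$
(\varphi*\chi)(k\delta+\xi)=\sum_{p=1}^q\sum_j\varphi_{j,p}\chi_{k-j,p},\qquad\chi_{i,p}=\int_0^\delta l_p(u)\chi(i\delta+\xi-u)\,du.\tag{A.2}
$$

Consider the output nodes in a range $[T/2,T]$ with $T\ge2\varepsilon$, and take $\delta=T/(4D)$. These nodes lie in $q$ progressions $\delta\mathbb Z+\xi$, which we treat separately. Every cell in $[T/4,T]$ is a union of intervals of the grid $\delta\mathbb Z$. Let $f_1$ and $f_2$ be the restrictions of $f$ to $[T/4,T]$ and $[0,T/4)$. For outputs in the first range, take instead $T=\varepsilon$, $\delta=\varepsilon/D$, $f_1=f$ and $f_2=0$.

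For $K*f_1$, use (A.2) with $\varphi=f_1$ and $\chi=K$. For each $p$, this is a sparse interpolation matrix followed by a Toeplitz matrix. The entries of the latter are bounded by
$$
q^2\int_0^\delta\bar K(i\delta+\xi-u)\,du,\qquad0\le i\delta+\xi\le T.\tag{A.3}
$$

For $K*f_2$, only the values of $K$ on $[T/4,T]$ matter. Use (A.2) with $\varphi$ equal to this restriction of $K$ and with $\chi=f_2$. The map from the nodal values of $f$ to the $\chi_{i,p}$ is sparse, because two partitions of an interval into $O(DL)$ pieces have $O(DL)$ overlapping pairs. It is followed by a Toeplitz matrix with entries bounded by
$$
q\bar K(j\delta+\zeta_p).\tag{A.4}
$$

The weights in these formulae are rationals with $L^{O(1)}$ bits. All the Toeplitz entries are therefore computed within $\eta$ times their bounds, at total cost $DL^{O(1)}$. To use Lemma 3 we need a sequence $\phi$ for each Toeplitz matrix.

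In case (a), the sequences (A.3) and (A.4) are log-concave, the first because it samples a convolution of log-concave functions. Remove any leading and trailing zeros from the computed entries $x_i$, and let $\phi$ be the least concave majorant of $\lceil\log_2|x_i|\rceil$. Then $2^{\phi_i}$ is at most a constant times the bound.

In case (b), apply the term $i=0$ of (A.3) directly. The remaining bounds are log-convex, and the nodal values of $K$ determine them within a constant factor. Let $\phi$ be the greatest convex minorant of the logarithms of these estimates, plus a constant large enough to ensure that $|x_i|\le2^{\phi_i}$. Again $2^{\phi_i}$ is at most a constant times the bound.

In either case $\phi$ is found by a convex hull computation in nearly linear time. Each factor is now applied with error $O(\eta)$ times its bound. For $f_1$, the product of the bounds has $(\tau,\sigma)$ entry at most $q^{O(1)}\int_{\text{cell of }\sigma}\bar K(\tau-u)\,du\le\Gamma\Omega(\tau,\sigma)$. For $f_2$, it is at most
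$$
q^{O(1)}\sum_j\bar K(j\delta+\zeta_p)\,\big|\{u\in\text{cell of }\sigma:\ j\delta\le\tau-u\le(j+1)\delta\}\big|\le\Gamma\Omega(\tau,\sigma),
$$
because $F$ varies by a factor of at most $e$ on each of these grid intervals. There are $O(Lq^2)$ Toeplitz matrices, each of order $O(D)$, so (4.1) and Lemma 3 prove the claim. $\square$

*Proof of Lemma 5.* We first find the numbers $\rho_J$ by bisection. A number $x$ exceeds $r_J$ exactly when all the pivots of $xI-A_J$ are positive. Compute the pivots in order, rounding each to a multiple of $1/16$ with error at most $1/8$, and stop at the first that is not positive. The results are the exact pivots of a matrix whose diagonal has been changed by at most $1/8$. The test is therefore correct unless $|x-r_J|\le1/8$, and $O(L)$ tests suffice.

We proceed by induction on $h$. For a leaf, sum $2q$ terms of the exponential series at time $\tau/R$ and square $L+2$ times. Only nonnegative numbers occur, and the relative error is less than $\eta$.

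Let $J$ have height $h\ge1$ and middle state $c$, and put $s=2^{h-1}\varepsilon$. We use the mesh, the tilt $\rho$ and the envelopes of $J$, and write
$$
U_k(\tau)=e^{-\rho\tau}u_k(\tau),\qquad V_a(\tau)=e^{-\rho\tau}P^J_\tau(a,c),\qquad G=V_c.
$$
Tilting commutes with convolution. Every accuracy below is at most $2^{O(L^3)}\eta$, and hence less than $1/4$.

*Step 1: the children.* Use the induction hypothesis for both children, with the nodes of $J$ as the list of times. Since $k^*$ is an end of a child, Lemma 2 shows that $(U_k)$ is tabulated on $[0,1]$ to accuracy $\Gamma\eta_{h-1}$, with envelopes $b_kF^s_{k^*k}$.

*Step 2: the return function.* Suppose that the nodal values of $G$ on $[0,T]$ are known with relative error $\theta\ge\eta_{h-1}$, and let $K$ interpolate them. The function $F=2F^\varepsilon_{cc}$ is slow and log-convex, and $2G\le F\le3G$ by (3.3) with $d=0$. Hence condition (b) of Lemma 4 holds, and $|K-G|\le\Gamma\theta F$ by Lemma 2(ii).

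For $a\ne c$ we have $V_a=G*U_a$, and Lemma 2(iii) gives
$$
F*(b_aF^s_{a^*a})\le3b_aF^0_{cc}*F^s_{a^*a}\le\Gamma F^s_{ac}.
$$
By Lemmas 4 and 2(ii), the family $(V_a)_{a\in J}$ is tabulated on $[0,T]$ to accuracy $\Gamma\theta$, with envelopes $F^s_{ac}$. Its column $c$ consists of the known values of $G$.

This table extends $G$ to $[0,2T]$. For the nodes $\tau\in[T,2T]$, the semigroup property gives
$$
G(\tau)=\sum_{a\in J}V_a(\tau-T)V_a(T).
$$
We obtain the vector $(V_a(T))$ from one transposed application of the table. We then apply the table to this vector, interpolating at the times $\tau-T$. By (4.1), the error is at most
$$
\Gamma\theta\sum_aF^s_{ac}(\tau-T)F^s_{ac}(T)=\Gamma\theta F^{2s}_{cc}(\tau)\le2\Gamma\theta G(\tau).
$$

On $[0,\varepsilon]$, $2q$ terms of the exponential series give $G$ with relative error $\eta$, because $P^J_\tau(c,c)\ge1$ and $R\varepsilon\le1/2$. After $4L$ doublings, $G$ is known on $[0,1]$. Thus $(V_a)$ is tabulated on $[0,1]$ to accuracy $\theta_*=2^{O(L^2)}\eta_{h-1}$.

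*Step 3: the ends.* Let $w$ be an end of $J$. Then $w$ and $w^*$ are the two ends of a child, so $u_w$ is log-concave. Applying that child's matrix to a unit vector gives the nodal values of $U_w$ with error at most $2\eta_{h-1}e^{-\rho\tau}u_w(\tau+s)$. Let $K$ now interpolate these values. Condition (a) of Lemma 4 holds with
$$
X(\tau)=2e^{-\rho\tau}u_w(\tau+s),\qquad F=2b_wF^s_{w^*w},
$$
and $|K-U_w|\le\Gamma\eta_{h-1}F$. By (3.2),
$$
e^{-\rho\tau}P^J_\tau(a,w)=e^{-\rho\tau}P^{J\setminus\{c\}}_\tau(a,w)+(U_w*V_a)(\tau).
$$
The first term is supplied by a child. Lemmas 4 and 2(iii) apply the second with error $\Gamma\theta_*F^{2s}_{aw}$. By Lemma 2(ii), the left-hand side is tabulated to accuracy $\Gamma\theta_*$, with envelopes $F^{2s}_{aw}$. Interpolating at the listed times and multiplying by $e^{\rho\tau}$ gives the stated error, if $C$ is large enough.

*Step 4: the cost.* The nodal values of $G$ and of the two functions $U_w$ are computed once and stored. An application for $J$, direct or transposed, then consists of one application for each child, $|J|L^{O(1)}$ operations on the mesh of $J$, and the final interpolation. The children's interpolation at the nodes of $J$ is included in the second of these. Blocks at the same depth are disjoint, so the total is $(|J|+m)L^{O(1)}$.

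Preprocessing $J$ needs $O(L)$ such applications for its children and $|J|L^{O(1)}$ other operations. Summing over the tree gives $nL^{O(1)}$. $\square$

*Proof of Theorem 2.* Telescoping over the tree gives
$$
e^A=\sum_{J\text{ a leaf}}P^J_1+\sum_{J\text{ not a leaf}}\big(P^J_1-P^{J\setminus\{c\}}_1\big),\tag{A.5}
$$
where $c$ is the middle state of $J$. The leaves are treated directly.

For any other block, keep the notation of the preceding proof. Both $(U_k)$ and $(V_a)$ are tabulated on $[0,1]$ to accuracy $\eta_L$. Column $c$ of the summand is $(e^\rho V_a(1))$, and by (3.2) its other entries are
$$
e^\rho\int_0^1V_a(\tau)U_k(1-\tau)\,d\tau.
$$
Replace both factors by their interpolants. The resulting matrix is $e^\rho\,\mathbf V^\top\mathbf S\,\mathbf U$, where $\mathbf U$ and $\mathbf V$ are the tables and
$$
\mathbf S(\sigma,\sigma')=\int_0^1l_\sigma(\tau)l_{\sigma'}(1-\tau)\,d\tau.
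$$
Here $l_\sigma$ is the basis polynomial of the node $\sigma$, set to zero outside its cell. The matrix $\mathbf S$ has $O(DLq^2)$ nonzero entries. Each is bounded by $q^2$ times the length of the overlap between one cell and the reflection of the other.

The envelopes are slow. By (4.1) and Lemma 2(iii), interpolation and application together therefore give an error of at most
$$
\Gamma\eta_Le^\rho b_k\,(F^s_{ac}*F^s_{k^*k})(1)\le\Gamma\eta_LP^J_{1+2s}(a,k).
$$
The same final bound holds for column $c$. Since $2s\le2^{-3L}$, (3.3) gives $P^J_{1+2s}\le2P^J_1\le2e^A$.

Each pair $(a,k)$ belongs to at most $L+1$ blocks. The total error in (A.5) is thus at most
$$
\Gamma\eta_Le^A=2^{O(L^3)-L^4}e^A\le2^{-L}e^A.
$$
The summand for $J$ costs $|J|L^{O(1)}$, and these costs sum to $nL^{O(1)}$. $\square$
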